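# How Many Parameters Can a Symmetry Protect? Bias and Recovery in Transitive Transport Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the base distribution and the standardized target share a symmetry group $H$, the gradient of the variational objective at the true parameter vanishes outside a *bias subspace*. We ask how small this subspace can remain as the variational family grows. We consider nontrivial closed groups $H\subseteq \mathrm O(d)$, $d\ge2$, and families generated by an $n$-dimensional Lie group acting transitively on $\mathbb R^d$. If $H$ is finite and acts freely on the unit sphere, as even symmetry does, the bias dimension is at least $n/|H|-O(n^{(d-2)/(d-1)})$. The leading constant is optimal for reducible $H$, and the exponent is optimal for even symmetry. For every other $H$, we construct arbitrarily large families whose only bias directions are the translations fixed by $H$. For log-concave standardized targets and finite objectives, these families recover the true transport globally, up to such a translation. They can be chosen normalized by $H$, as the existing theory requires, exactly when $H$ is reducible. Under spherical symmetry, no normalized transitive family has more symmetry-breaking directions than the location-scale family.

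## 1 Introduction

Variational inference approximates a target distribution $p$ by minimizing $\mathrm{KL}(q\|p)$ over a tractable family. The family rarely contains $p$, so one wants to know which features of $p$ the approximation gets right. Margossian and Saul (2025) showed that symmetry gives exact answers for location-scale families and log-concave targets: even symmetry yields the mean, and elliptical symmetry yields the correlation matrix.

Berthet, Bartlett, Elie and Wu (2026) developed the first-order part of this phenomenon for families obtained by transporting a base $q_0$ with a Lie group $G$. They assume that a symmetry group $H$ normalizes $G$, and decompose the Lie algebra as

$$\mathfrak g=\mathfrak n\oplus\mathfrak g^H_{\rm bias}\oplus\mathfrak g^\perp .$$

The objective is constant along $\mathfrak n$, and its gradient at the true parameter vanishes along $\mathfrak g^\perp$. Misspecification can affect the gradient only along $\mathfrak g^H_{\rm bias}$. Their six guiding examples use affine maps and have at most one bias direction, but the theorem allows nonlinear transports with any number of parameters. This raises a quantitative question: *for a given symmetry, can the family become arbitrarily flexible while its bias subspace stays small?*

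We answer this question for transitive actions on $\mathbb R^d$, which include every transport group containing the translations. The answer depends on two properties of $H$. We call $H$ *fixed-point-free* if no element other than the identity fixes a nonzero vector, and *reducible* if it preserves a proper nonzero subspace.

**Main contributions.** Let $G$ be transitive, let $n=\dim G$, and let $b$ be the number of bias directions. Our definition of $b$ extends that of Berthet et al. to groups that are not normalized.

1. **A sharp lower bound on the bias** (Theorem 5.2 and Proposition 5.3). If $H$ is fixed-point-free of finite order $m$, then
$$b\ \ge\ n/m-m^3d^5\,n^{(d-2)/(d-1)} .$$
The constant $1/m$ is optimal when $H$ is reducible. For even symmetry, asymptotically at least half of the parameters are exposed to bias, and the error exponent is optimal as well.

2. **Arbitrarily large recoverable families for all other symmetries** (Theorem 5.4). If $H$ is not a finite fixed-point-free group, there are families of unbounded dimension in which $b$ is the dimension of the subspace fixed by $H$. This is the least possible value. When that subspace is zero, the standardized target is log-concave and the objective is finite, the true transport is the unique global minimizer.

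3. **The cost of normalization** (Theorem 5.5 and Corollary 5.6). These large families can be chosen normalized exactly when $H$ is reducible. For irreducible $H$, normalization forces $n\le d^2+d$.

**Organization.** Section 2 reviews related work. Section 3 defines the bias dimension and introduces five guiding examples. Section 4 passes from transport groups to polynomial vector fields. Section 5 contains the main results, and Section 6 discusses their scope. Two counting arguments and the proof of Theorem 5.5 are in the appendices.

## 2 Related work

**Symmetry in variational inference.** The closest work is Berthet et al. (2026), whose setting and Stein formula we use. Margossian, Rankin and Saul (2025) and Zellinger and Vergari (2026) treat other divergences for location and location-scale families. Marks, Paccagnan and van der Wilk (2026) show that a unique minimizer inherits the symmetries of the target when the family is stable under them. These works analyze a given family, whereas we optimize over families. Our constructions are additive coupling layers (Dinh, Krueger and Bengio, 2015). In their simplest form they exploit conditional even symmetry, which Margossian, Rankin and Saul study for location-scale approximations.

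**Transitive Lie algebras.** Filtering vector fields by their order of vanishing is classical (Guillemin and Sternberg, 1964), and polynomial shears already appear in Lie's planar classification; see Draisma (2012). Theorem 5.5 adapts classical arguments for primitive and irreducible algebras, due to Morozov and to Kobayashi and Nagano (1964). The theory of fixed-point-free automorphisms bounds the nilpotency class or derived length of a Lie algebra (Higman, 1957; Kreknin, 1963). Here transitivity allows us to bound dimensions.

**Invariant theory.** It is classical that the invariants of a finite group make up asymptotically a fraction $1/|H|$ of all polynomials of bounded degree. Our lower bound concerns an arbitrary transitive Lie algebra, which may be a very thin subspace chosen to avoid invariants. The elimination argument in Theorem 5.2(ii) is of the kind used for the Darmois–Skitovich theorem and for Noether's bound (Fogarty, 2001). It reflects the known finite dimensionality, for fixed-point-free actions, of the skew group ring modulo its averaging idempotent. This quotient is studied by Bao, He and Zhang (2016).

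## 3 Problem description

### 3.1 Transitive transport families

Throughout, $d\ge2$ and $H\subseteq\mathrm O(d)$ is a nontrivial closed subgroup. We write $\mathrm{Fix}(H)$ for its space of fixed vectors and $d_0=\dim\mathrm{Fix}(H)$.

A *transport group* is a second countable Lie group $G$ acting smoothly, effectively and **transitively** on $\mathbb R^d$. We identify its Lie algebra $\mathfrak g$ with the $n$-dimensional space of its velocity fields. These fields span $\mathbb R^d$ at every point, and the identity component of $G$ is also transitive. We call $G$ *normalized* if $hGh^{-1}=G$ for all $h\in H$.

The base $q_0\propto e^{-\psi}$ and the standardized target $\tilde p\propto e^{-\varphi}$ are positive $H$-invariant densities. The target is $p=g^*_\sharp\tilde p$ for an unknown $g^*\in G$, and the objective is $\mathcal L(g)=\mathrm{KL}(g_\sharp q_0\|p)$. When differentiation under the integral and integration by parts are valid,

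$$\frac{d}{dt}\Big|_{t=0}\mathcal L\big(g^*\exp(tV)\big)=\mathbf E_{q_0}\langle\nabla(\varphi-\psi),V\rangle,\qquad V\in\mathfrak g. \tag{1}$$

This is the formula of Berthet et al. (2026, Theorem 6.5), and its derivation does not use normalization.

### 3.2 Protected directions

**Definition 3.1 (Bias dimension).** A field $V\in\mathfrak g$ is *protected* if the right side of (1) vanishes for all smooth positive $H$-invariant densities $q_0,\tilde p$ for which it converges absolutely. The *bias dimension* $b$ is the codimension of the protected fields in $\mathfrak g$.

The next proposition shows that the protected fields form a subspace. Define the action of $H$ on vector fields, and the Haar average, by

$$(h\cdot V)(x)=hV(h^{-1}x),\qquad \overline V=\int_H h\cdot V\,dh .$$

For normalized $G$ this is the adjoint action on $\mathfrak g$. In that case let $\mathfrak g^H$ be its fixed subspace and $\mathfrak n$ the Lie algebra of $G\cap H$. For an invariant inner product, Berthet et al. set $\mathfrak g^H_{\rm bias}=\mathfrak g^H\cap\mathfrak n^\perp$ and $\mathfrak g^\perp=(\mathfrak g^H)^\perp\cap\mathfrak n^\perp$.

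**Proposition 3.2 (Averaging criterion).** *A field $V$ is protected if and only if $\langle\nabla f,\overline V\rangle\equiv0$ for every smooth $H$-invariant function $f$. Moreover:*

- *(i) If $H$ is finite, $V$ is protected if and only if $\overline V=0$.*
- *(ii) Every transport group has $b\ge d_0$.*
- *(iii) Suppose, as in Berthet et al., that $G$ is normalized and that some invariant base has stabilizer $G\cap H$ in $G$. Then the protected subspace is $\mathfrak n\oplus\mathfrak g^\perp$, so $b=\dim\mathfrak g^H_{\rm bias}$.*

*Proof.* For invariant $f$, the $H$-average of the function $\langle\nabla f,V\rangle$ is $F=\langle\nabla f,\overline V\rangle$. Taking $f=\varphi-\psi$ proves sufficiency.

Conversely, let $V$ be protected and let $f$ be invariant with compact support. Choosing $\tilde p\propto q_0e^{-f}$ gives $\mathbf E_{q_0}F=0$ for every invariant base. For small $\varepsilon$, the density $q_0(1+\varepsilon F)$ is another such base, so $\mathbf E_{q_0}F^2=0$. Radial cutoffs remove the support assumption.

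For (i), points with trivial stabilizer are dense, and the gradient of an invariant function at such a point can be prescribed arbitrarily.

For (ii), take $f(x)=\langle c,x\rangle$ with $c\in\mathrm{Fix}(H)$. This shows that protected fields satisfy $V(0)\perp\mathrm{Fix}(H)$, a condition of codimension $d_0$ by transitivity.

For (iii), averaging annihilates $\mathfrak g^\perp$ and maps $\mathfrak n$ into itself. Fields in $\mathfrak n$ are tangent to the orbits of $H$, so both summands are protected. If $V\in\mathfrak g^H_{\rm bias}$ is protected, its flow commutes with $H$ and preserves every invariant function. It therefore preserves every invariant probability measure. Hence $V\in\mathfrak n\cap\mathfrak n^\perp=\{0\}$. ∎

**Remark (Statistical meaning).** The converse uses only compactly supported perturbations of one base, so it does not rely on irregular tails. In the setting of (iii), no change of divergence or estimator removes the bias. Indeed, for $0\ne V\in\mathfrak g^H_{\rm bias}$, a target whose pullback by $g^*$ is invariant also has an invariant pullback by $g^*\exp(tV)$. For small $t\ne0$ these two parameters index different members of the family.

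### 3.3 Shear groups and guiding examples

Let $\mathbb R^d=U\oplus W$ be an orthogonal splitting into nonzero subspaces. Let $M$ be a finite-dimensional space of polynomial maps $U\to W$ that contains the constants and is closed under differentiation, hence under translation. The *shear group* $G(M)$ consists of the maps

$$(x,y)\longmapsto(x+a,\;y+P(x)),\qquad a\in U,\ P\in M .$$

It contains all translations and preserves volume. Its velocity fields are $V(x,y)=(a,P(x))$, and its elements are exactly the maps $\mathrm{id}+V$. It is normalized whenever $U$, $W$ and $M$ are $H$-invariant.

Iterating a nonidentity element sends almost every point to infinity. By Poincaré recurrence, such an element preserves no probability density. All parameters of a shear family are therefore identifiable, and normalized shear groups satisfy the assumptions of Proposition 3.2(iii).

**Guiding examples.**

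1. **Reflection:** $H=\{\pm I\}$, which expresses even symmetry. It is finite, fixed-point-free and reducible.
2. **Phase:** $H$ is generated by multiplication by $e^{2\pi i/m}$ on $\mathbb C^{d/2}$, with $m\ge2$ and $4\mid d$. It has the same three properties.
3. **Sign flips:** $H=\{\pm1\}^d$. It is reducible and not fixed-point-free.
4. **Permutation:** $H=\mathbb S_d$. It is reducible and not fixed-point-free, with $d_0=1$.
5. **Spherical:** $H=\mathrm O(d)$. It is irreducible and not fixed-point-free.

## 4 The symbol algebra of a transport group

Let $\mathfrak g^{(k)}$ consist of the fields in $\mathfrak g$ whose Taylor expansion at $0$ has no term of degree below $k$. Thus $\mathfrak g^{(k)}=\mathfrak g$ for $k\le0$, and

$$[\mathfrak g^{(j)},\mathfrak g^{(k)}]\subseteq\mathfrak g^{(j+k-1)} . \tag{2}$$

Let $\mathfrak s_k$ be the space of degree-$k$ Taylor terms of fields in $\mathfrak g^{(k)}$. The *symbol algebra* is $\mathfrak s=\bigoplus_{k\ge0}\mathfrak s_k$. We write $\overline{\mathfrak s}=\{\overline P:P\in\mathfrak s\}$.

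**Lemma 4.1 (Reduction to polynomials).**

- *(i) An ideal of $\mathfrak g$ contained in $\mathfrak g^{(1)}$ is zero, and $\mathfrak g^{(k)}=0$ for large $k$.*
- *(ii) The space $\mathfrak s$ is an $n$-dimensional Lie algebra. It contains the constant fields and is closed under every directional derivative $\partial_v$.*
- *(iii) If $H$ is finite, then $b\ge\dim\overline{\mathfrak s}$. If $G$ is also normalized, then $\mathfrak s$ is $H$-invariant and equality holds.*

*Proof.* An ideal is stable under the identity component of $G$, which is transitive. If its fields vanish at $0$, they therefore vanish everywhere. Apply this to the ideal $\bigcap_k\mathfrak g^{(k)}$ and use finite dimensionality to obtain (i).

Since $\mathfrak s_k\cong\mathfrak g^{(k)}/\mathfrak g^{(k+1)}$, we have $\dim\mathfrak s=n$. Taking lowest-order terms in (2) shows that $\mathfrak s$ is a Lie algebra. Transitivity gives $\mathfrak s_0=\mathbb R^d$, and bracketing with the constant field $v$ is $\partial_v$. This proves (ii).

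The kernel of averaging on $\mathfrak g$ has dimension $n-b$. Its lowest-order terms span a subspace of $\mathfrak s$ of the same dimension. Averaging commutes with extracting a Taylor term, so it annihilates this subspace, and $\dim\overline{\mathfrak s}\le b$. If $G$ is normalized, the filtration is $H$-invariant. Then $\mathfrak s$ and $\mathfrak g$ are isomorphic representations of $H$, which gives equality. ∎

The space of all homogeneous fields of degree $k$ has dimension of order $k^{d-1}$. A finite-dimensional Lie algebra loses one power of $k$, and this determines the exponent in our lower bound.

**Lemma 4.2 (Growth of the symbol).** *For $k\ge3$, $\ \dim\mathfrak s_k\le d\binom{k+d-2}{d-2}$.*

Set $\theta=(d-2)/(d-1)$ for the rest of the paper.

**Proposition 4.3 (Character bound).** *Let $H$ be fixed-point-free of finite order $m$, and let $\mathfrak t=\sum_{h\in H}h\cdot\mathfrak s$. Every $h\ne I$ in $H$ satisfies*

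$$|\operatorname{tr}(h\mid\mathfrak t)|\le m^3d^5n^\theta .$$

Both statements are proved in Appendix A.

## 5 Main results: lower bounds, exact recovery, and normalization

### 5.1 Warm-up: even symmetry

Under even symmetry, the location model is the only connected model without bias, up to a change of coordinates.

**Proposition 5.1 (Rigidity of the location model).** *Let $H=\{\pm I\}$, and let $G$ be a connected transport group with $b=0$. Then an odd diffeomorphism of $\mathbb R^d$ conjugates $G$ to the translation group.*

*Proof.* Here $\overline V(x)=\frac12(V(x)-V(-x))$, so every field in $\mathfrak g$ is even. The bracket of two even fields is odd, so all brackets vanish. Thus $G$ is abelian, and being transitive and effective, it acts simply transitively.

The map $V\mapsto\exp(V)\cdot0$ is then a covering $\mathfrak g\to\mathbb R^d$, hence a diffeomorphism. It conjugates translations to $G$. It is odd because $-I$ conjugates the flow of an even field $V$ to the flow of $-V$. ∎

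### 5.2 The lower bound for finite fixed-point-free groups

**Theorem 5.2 (Unavoidable bias).** *Let $H$ be fixed-point-free of finite order $m$, and let $G$ be a transitive transport group of dimension $n$.*

*(i) The bias dimension satisfies*
$$b\ \ge\ \frac nm-m^3d^5n^\theta .$$
*If $G$ is normalized, then $|b-n/m|\le m^3d^5n^\theta$.*

*(ii) If $b=0$, then $n\le d\binom{d+m-2}{m-2}$.*

*Proof.* The invariants of $\mathfrak t=\sum_h h\cdot\mathfrak s$ are exactly $\overline{\mathfrak s}$. Taking the trace of the averaging projection gives

$$\dim\overline{\mathfrak s}=\frac{\dim\mathfrak t}{m}+\frac1m\sum_{h\ne I}\operatorname{tr}(h\mid\mathfrak t).$$

We have $\dim\mathfrak t\ge n$, with equality for normalized $G$. Part (i) now follows from Lemma 4.1(iii) and Proposition 4.3.

For (ii), Lemma 4.1 shows that every element of $\mathfrak s$ has zero average. List the nonidentity elements of $H$ as $h_1,\dots,h_{m-1}$. Fix $P\in\mathfrak s$ and $v_1,\dots,v_{m-1}\in\mathbb R^d$. Since $\partial_{hv}(h\cdot P)=h\cdot\partial_vP$, expanding the product gives

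$$\sum_{h\in H}\prod_{j=1}^{m-1}\big(\partial_{hv_j}-\partial_{h_jv_j}\big)(h\cdot P)
=\sum_{J\subseteq\{1,\dots,m-1\}}\ \prod_{j\notin J}(-\partial_{h_jv_j})\sum_{h\in H}h\cdot\Big(\prod_{j\in J}\partial_{v_j}P\Big).$$

The right side vanishes because all derivatives of $P$ belong to $\mathfrak s$. On the left, the term with $h=h_j$ has a zero factor. Only $h=I$ remains, so

$$\prod_{j=1}^{m-1}\partial_{(I-h_j)v_j}P=0 .$$

Each $I-h_j$ is invertible, so all derivatives of $P$ of order $m-1$ vanish. Hence $\mathfrak s$ lies in the space of fields of degree at most $m-2$, which has dimension $d\binom{d+m-2}{m-2}$. ∎

**Proposition 5.3 (Sharpness).** *Normalized shear groups attain the following.*

- *(i) For every reducible fixed-point-free $H$ of finite order $m$: a sequence with $n\to\infty$ and $b/n\to1/m$.*
- *(ii) For $H=\{\pm I\}$: a sequence with $n\to\infty$ and $b\le n/2-\gamma_dn^\theta$, where $\gamma_d>0$.*
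- *(iii) For the Phase example: a group with $b=0$ and $n\ge\frac12\,4^{2-m}\,d\binom{d+m-2}{m-2}$.*

*Proof.* For (i), choose an $H$-invariant splitting and let $M$ contain all polynomial maps of degree at most $k$. Apply Theorem 5.2(i) and let $k\to\infty$.

For (ii), make the same choice with $\dim W=1$ and $k$ even. Put $c_j=\binom{j+d-2}{d-2}$ for $j\ge0$, and $c_{-1}=0$. Then $n=d-1+\sum_{j=0}^kc_j$, and $b$ is the sum of the terms with odd $j$. Therefore

$$n-2b\ \ge\sum_{0\le j\le k,\ j\text{ even}}(c_j-c_{j-1})\ \ge\ c_k/2 .$$

For $d\ge3$, the last inequality holds because the increments $c_j-c_{j-1}$ are nonnegative and nondecreasing. For $d=2$, the sum equals $1=c_k$. Finally, $c_k\asymp k^{d-2}$ and $n\asymp k^{d-1}$.

For (iii), let $U$ and $W$ be copies of $\mathbb C^{d/4}$. Let $M$ consist of the maps $x\mapsto P(\bar x)$, where $P$ is a complex polynomial map of degree at most $m-2$ and $\bar x$ is the complex conjugate. The generator $\omega=e^{2\pi i/m}$ multiplies fields of degree $j$ by $\omega^{j+1}\ne1$, so $b=0$. Moreover,

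$$n\ge\frac d2\binom{d/4+m-2}{m-2}\ge\frac d2\,4^{2-m}\binom{d+m-2}{m-2}. \qquad ∎$$

### 5.3 Exact recovery for all other symmetry groups

Finite fixed-point-free groups are the only obstruction. For the remaining groups, protection also extends from stationarity to global recovery.

**Theorem 5.4 (Large families with minimal bias).** *Suppose that $H$ is not a finite fixed-point-free group. For every $k\ge1$ there is a shear group $G_k$ with $\dim G_k\ge k$ and the following properties.*

*(i) Its bias dimension is $d_0$. If $H$ is reducible, $G_k$ is normalized.*

*(ii) Let $q_0$ and $\tilde p$ be positive $H$-invariant densities. Assume that $q_0$ has finite entropy, $\tilde p$ is log-concave, and $\mathcal L$ is finite on $G_k$. Then*
$$V\longmapsto\mathcal L\big(g^*\circ(\mathrm{id}+V)\big)$$
*is strictly convex on the Lie algebra of $G_k$, and it is minimized at a constant field in $\mathrm{Fix}(H)$. If $d_0=0$, then $g^*$ is the unique global minimizer and there is no other stationary point.*

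*Proof.* If $d=2$ and $H=\mathrm{SO}(2)$, replace $H$ by $\mathrm O(2)$. Both groups are irreducible and have the same invariant functions, so the statement is unchanged.

**Step 1: Choice of eigenvectors.** We find $h\in H$ and an $h$-invariant splitting $U\oplus W$, which is $H$-invariant when $H$ is reducible. We also find a nonzero linear form $\xi:U\to\mathbb C$ and a nonzero $w\in W\otimes\mathbb C$ such that

$$\xi\circ h^{-1}=\mu\xi,\qquad hw=\lambda w,\qquad \mu^j\lambda\ne1\quad\text{for all }j\ge1. \tag{3}$$

Suppose first that some $h\ne I$ fixes a nonzero vector. It suffices to arrange that $h$ has a nonzero fixed vector in $U$ and acts nontrivially on $W$, since we may then take $\mu=1$ and $\lambda\ne1$. If $H$ is irreducible, take $U=\ker(h-I)$. Otherwise, choose an $H$-invariant splitting $E_1\oplus E_2$, labelled so that $h$ has a nonzero fixed vector in $E_1$. Take $(U,W)=(E_1,E_2)$ if $h$ acts nontrivially on $E_2$, and $(U,W)=(E_2,E_1)$ if not.

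In the remaining case, $H$ is infinite and fixed-point-free. Since $\mathrm{SO}(2)$ has been excluded, $d\ge3$. The group contains a circle, hence an element $h$ of infinite order. Take an $H$-invariant splitting if one exists. Otherwise take any $h$-invariant splitting, which exists because $d\ge3$.

Choose eigenvectors $\xi$ and $w$. The eigenvalue $\mu$ is not a root of unity, since no nonidentity power of $h$ has a nonzero fixed vector. The equations $\mu^j\lambda=1$ and $\mu^{j'}\bar\lambda=1$, with $j,j'\ge1$, would give $\mu^{j+j'}=1$. Thus (3) holds for $w$ or for its complex conjugate.

**Step 2: The group.** Put $P_j(x)=\xi(x)^jw$. Let $S=H$ if $H$ is reducible, and $S=\{I\}$ otherwise. Let $M_k$ be spanned by the constants and by the real and imaginary parts of $s\cdot P_j$, for $s\in S$ and $1\le j\le k$. A derivative of $s\cdot P_j$ is a complex multiple of $s\cdot P_{j-1}$, so $M_k$ is closed under differentiation. The group $G_k=G(M_k)$ has dimension at least $k$, and it is normalized when $H$ is reducible.

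Since $h\cdot P_j=\mu^j\lambda P_j$, condition (3) gives $\overline{s\cdot P_j}=\overline{P_j}=0$ for $j\ge1$. Hence the Haar average of every velocity field of $G_k$ is a constant in $\mathrm{Fix}(H)$. By Proposition 3.2, $b=d_0$.

**Step 3: Location of a minimizer.** The potential $\varphi$ is finite and convex, and $e^{-\varphi}$ is integrable. Thus $\varphi$ is continuous and tends to infinity at infinity. Shears preserve volume, so the objective in (ii) equals, up to an additive constant, the convex function

$$F(V)=\mathbf E\,\varphi(Z+V(Z)),\qquad Z\sim q_0 .$$

This formula defines $F$, possibly with value $+\infty$, on all continuous fields. Invariance of $q_0$ and $\varphi$ gives $F(s\cdot V)=F(V)$ for every $s\in H$. Jensen's inequality and Tonelli's theorem then give $F(\overline V)\le F(V)$. On constant fields in $\mathrm{Fix}(H)$, the function $F$ is continuous and coercive. It attains its minimum there, and by Step 2 this is a global minimum.

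**Step 4: Strict convexity.** Suppose that $F(V)=\frac12F(V+V')+\frac12F(V-V')$, where $V=(a,P)$ and $V'=(a',P')\ne0$. Positivity of $q_0$ and continuity force equality of the integrands at every point. Since $\mathrm{id}+V$ is onto, every $z=(x,y)$ satisfies

$$\varphi(z)=\tfrac12\varphi(z+\Delta(x))+\tfrac12\varphi(z-\Delta(x)),\qquad \Delta(x)=(a',P'(x-a)).$$

If $a'\ne0$, this fails at an extreme point of the compact convex set $\operatorname{argmin}\varphi$. If $a'=0$, fix $x$ with $\Delta(x)\ne0$. The identity then fails at an extreme point of $\operatorname{argmin}\varphi(x,\cdot)$. ∎

**Guiding examples.** For Sign flips, we may take the group generated by translations and the maps $x_d\mapsto x_d+P(x_1)$ with $\deg P\le k$. Under the assumptions of (ii), variational inference recovers every coefficient of this regression curve. The target $p$ itself need be neither log-concave nor centrally symmetric. The same group works for Spherical symmetry, although $\mathrm O(d)$ does not normalize it. For Permutation, the contrasts may be shifted by polynomials in the coordinate mean, and only one common additive offset is exposed to bias.

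### 5.4 The cost of normalization

For irreducible symmetry groups, the failure of normalization in Theorem 5.4 is unavoidable.

**Theorem 5.5 (Affine ceiling).** *Let $H$ be irreducible and let $G$ be a normalized transitive transport group. Then $n\le d^2+d$. If $d\ge3$ or $H$ is infinite, then $\dim\mathfrak g^\perp$ is at most its value for the full affine group. In particular, for $H=\mathrm O(d)$,*

$$\dim\mathfrak g^\perp\le\frac{d(d+3)}2-1 .$$

The proof is in Appendix B. The last bound counts a mean vector and a scatter matrix up to scale, and the location-scale family attains it. Combining Theorems 5.2, 5.4 and 5.5 answers the question of the introduction.

**Corollary 5.6 (Classification).** *Transitive transport groups of unbounded dimension and bounded bias dimension exist if and only if $H$ is not a finite fixed-point-free group. Normalized ones exist if and only if, in addition, $H$ is reducible.*

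**Table 1.** Largest dimension of a transitive transport group with the minimal bias $b=d_0$.

| Example | $d_0$ | Normalized | Unrestricted |
|---|---|---|---|
| 1. Reflection | $0$ | $d$ | $d$ |
| 2. Phase | $0$ | $\Theta_m(d^{m-1})$ | $\Theta_m(d^{m-1})$ |
| 3. Sign flips | $0$ | unbounded | unbounded |
| 4. Permutation | $1$ | unbounded | unbounded |
| 5. Spherical | $0$ | at most $d^2+d$ | unbounded |

## 6 Discussion and future directions

**Two kinds of limitation.** The guarantees for even and elliptical symmetry reach their limits for different reasons. Under even symmetry, every large transitive family has many bias directions, whether or not it is normalized. Under spherical symmetry of the standardized target, the limit comes from normalization alone. Replacing that assumption by the averaging criterion permits arbitrarily many recovered parameters.

**The role of transitivity.** The lower bound needs this assumption. For $H=\{\pm I\}$, the fields $P(x_1)e_2$ with $P$ an even polynomial form arbitrarily large intransitive algebras with no bias. Adding the translation along $e_1$ introduces their odd derivatives, which are not protected.

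**Further questions.** For irreducible finite fixed-point-free groups, we have not determined the optimal asymptotic value of $b/n$ over groups that are not normalized. We only show that it is at least $1/|H|$. Also, Definition 3.1 asks for a guarantee valid for every invariant base. Outside the setting of Proposition 3.2(iii), our bounds do not exclude further cancellations for a specially chosen base.

## Appendix A. Proofs of Lemma 4.2 and Proposition 4.3

Write $\mathbb N=\{0,1,\dots\}$. Order the monomial fields $x^ae_i$ by comparing $a-e_i\in\mathbb Z^d$ lexicographically, with ties broken by $i$. The *leading monomial* of a nonzero polynomial field is its largest monomial. We use two facts, valid over $\mathbb R$ and $\mathbb C$:

- A space of polynomial fields has as many leading monomials as its dimension.
- If $P$ has leading monomial $x^ae_i$ and $a_j\ge1$, then $\partial_jP$ has leading monomial $x^{a-e_j}e_i$.

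### A.1 Proof of Lemma 4.2

Let $\mathfrak r$ be the radical of $\mathfrak s$. It contains the kernel of the Killing form, and every element of $[\mathfrak s,\mathfrak r]$ is ad-nilpotent (Bourbaki, 1989, Chapter I, §5).

Let $0\ne P\in\mathfrak s_k$ with $k\ge3$. For $Q\in\mathfrak s_j$, the operator $\operatorname{ad}P\operatorname{ad}Q$ raises degrees by $k+j-2\ge1$, so it has trace zero. Thus $P\in\mathfrak r$. Every derivative of $P$ of order $k-1$ is a linear field $x\mapsto Ax$ in $[\mathfrak s,\mathfrak r]$. Its adjoint action on the constants is $-A$, so $A$ is nilpotent.

Let $x^ae_i$ be the leading monomial of $P$, and suppose that $a_i\ge1$. Put $\alpha=a-e_i$ and write $\partial^\alpha P(x)=Ax$. The entry $A_{lj}$ is a positive multiple of the coefficient of $x^{\alpha+e_j}e_l$ in $P$. For $j<l$, this monomial exceeds the leading one, so $A_{lj}=0$. Also $A_{ii}\ne0$. Thus $A$ is triangular with a nonzero diagonal entry, which contradicts nilpotence.

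Every leading monomial of $\mathfrak s_k$ therefore has $a_i=0$. There are $d\binom{k+d-2}{d-2}$ such monomials. ∎

### A.2 Cancellation on down-sets

A set $D\subseteq\mathbb N^d$ is a *down-set* if it is closed under decreasing coordinates.

**Lemma A.1.** *Let $D$ be a nonempty finite down-set in which every point has a coordinate smaller than the integer $\tau$. Let $z_1,\dots,z_d$ be $m$-th roots of unity, none equal to $1$. Then*

$$\Big|\sum_{a\in D}z^a\Big|\le m\,d^2\tau\,|D|^\theta .$$

*Proof.* Partition $D$ into sets $D^1,\dots,D^d$ according to the first index at which the largest coordinate occurs. A line parallel to $e_j$ meets $D^j$ in an interval of integers. Full periods of $z_j$ cancel, so this interval contributes at most $m$ in absolute value.

It remains to count the lines that meet $D^j$. Label such a line by its fixed coordinates $a'\in\mathbb N^{d-1}$, and let $t$ be their maximum. Put $T=|D|^{1/(d-1)}$.

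The line contains a point of $D$ with $a_j\ge t$, so it contains at least $t+1$ points of $D$. At most $|D|/T=|D|^\theta$ lines therefore have $t+1>T$.

Since $a_j$ is a largest coordinate, some coordinate of $a'$ is smaller than $\tau$. At most $(d-1)\tau T^{d-2}=(d-1)\tau|D|^\theta$ lines therefore have $t+1\le T$.

There are thus at most $d\tau|D|^\theta$ lines for each $j$. Summing over $j$ proves the claim. ∎

### A.3 Proof of Proposition 4.3

The space $\mathfrak t$ is graded, $H$-invariant and closed under differentiation. Its homogeneous parts satisfy $\dim\mathfrak t_k\le m\dim\mathfrak s_k$.

Fix $h\ne I$, complexify, and choose coordinates in which $h=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Each $\lambda_j$ is an $m$-th root of unity different from $1$. Let $D_i$ be the set of $a$ such that $x^ae_i$ is the leading monomial of a homogeneous element of $\mathfrak t\otimes\mathbb C$. Each $D_i$ is a down-set with $|D_i|\le mn$.

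The monomial $x^ae_i$ is an eigenvector of $h$ with eigenvalue $\lambda_i\lambda^{-a}$. In a homogeneous basis with distinct leading monomials, $h$ therefore acts triangularly, and

$$\operatorname{tr}(h\mid\mathfrak t)=\sum_{i=1}^d\lambda_i\sum_{a\in D_i}\lambda^{-a}.$$

Put $\tau=md^2$. If a point of $D_i$ had all coordinates at least $\tau$, then $D_i$ would contain every exponent of degree $\tau$. Lemma 4.2 would give

$$\binom{\tau+d-1}{d-1}\le\dim\mathfrak t_\tau\le md\binom{\tau+d-2}{d-2}.$$

This says that $(\tau+d-1)/(d-1)\le md$, which is false. Lemma A.1 thus applies to each nonempty $D_i$, and

$$|\operatorname{tr}(h\mid\mathfrak t)|\le d\cdot md^2\cdot md^2\,(mn)^\theta\le m^3d^5n^\theta. \qquad ∎$$

## Appendix B. Proof of Theorem 5.5

Let $\mathfrak h$ be the Lie algebra of $H$, viewed as linear vector fields. Then $\mathfrak n=\mathfrak g\cap\mathfrak h$. The space $\mathfrak g^\perp$ is isomorphic to the sum of the nontrivial irreducible constituents of $\mathfrak g/\mathfrak n\cong(\mathfrak g+\mathfrak h)/\mathfrak h$.

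A finite-dimensional Lie algebra generated by complete vector fields integrates to a Lie group action (Palais, 1957). We may therefore replace $\mathfrak g$ by $\mathfrak g+\mathfrak h$, which preserves $\dim\mathfrak g^\perp$ and does not decrease $n$. Assume from now on that $G$ is connected and $\mathfrak h\subseteq\mathfrak g$.

If $\mathfrak g^{(2)}=0$, the first-order Taylor polynomial embeds $\mathfrak g$ equivariantly into the affine fields, and it is the identity on $\mathfrak h$. Both bounds follow. For $H=\mathrm O(d)$, the affine fields modulo $\mathfrak h$ consist of translations, traceless symmetric matrices and one invariant scale direction. This gives the value $d(d+3)/2-1$.

Suppose now that $\mathfrak g^{(2)}\ne0$. We show that $n=3d$ and that $H$ is finite. We use the following observation.

$(*)$ *If the values at $0$ of a subspace $\mathfrak a\subseteq\mathfrak g$ span $\mathbb R^d$, then a field in $\mathfrak g^{(1)}$ that commutes with $\mathfrak a$ is zero.*

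Indeed, the lowest-order term of a nonzero such field would have positive degree and vanishing first derivatives.

**Step 1: $\mathfrak g$ is semisimple.** Otherwise, the last nonzero term $\mathfrak a$ of the derived series of the radical is an $H$-invariant abelian ideal. By Lemma 4.1(i) and irreducibility, its values at $0$ span $\mathbb R^d$. By $(*)$, $\mathfrak a\cap\mathfrak g^{(1)}=0$. Hence $[\mathfrak g^{(2)},\mathfrak a]\subseteq\mathfrak a\cap\mathfrak g^{(1)}=0$. Applying $(*)$ again gives $\mathfrak g^{(2)}=0$, a contradiction.

**Step 2: The orthogonal of the isotropy algebra.** By (2), the elements of $\mathfrak g^{(2)}$ are ad-nilpotent. Likewise, $\operatorname{ad}V\operatorname{ad}V'$ is nilpotent for $V\in\mathfrak g^{(2)}$ and $V'\in\mathfrak g^{(1)}$. Thus $\mathfrak g^{(2)}$ lies in the Killing orthogonal of $\mathfrak g^{(1)}$. That orthogonal is isomorphic to $(\mathbb R^d)^*$ as a representation of $H$. It is irreducible, so it equals $\mathfrak g^{(2)}$.

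Let $\mathfrak g_x$ be the algebra of fields vanishing at $x$. By transitivity, the Killing orthogonal of every $\mathfrak g_x$ consists of ad-nilpotent elements.

**Step 3: A maximal compact subalgebra is transitive.** We use the Cartan–Iwasawa–Malcev theorem: a connected Lie group deformation retracts onto a maximal compact subgroup, and every compact subgroup is conjugate into it.

Apply this to the adjoint group to choose a Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak m$ with $\mathfrak h\subseteq\mathfrak k$. The space $\mathfrak m$ is the Killing orthogonal of $\mathfrak k$, and its elements are ad-diagonalizable (Knapp, 2002, Chapter VI). An element orthogonal to $\mathfrak k+\mathfrak g_x$ is therefore both ad-diagonalizable and ad-nilpotent, so it is zero. Thus $\mathfrak k+\mathfrak g_x=\mathfrak g$ for every $x$. The simply connected group $C$ with Lie algebra $\mathfrak k$ has only open orbits on $\mathbb R^d$, so it is transitive.

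**Step 4: This subalgebra is abelian.** Write $C=\mathbb R^r\times C_0$, with $C_0$ compact, connected and semisimple. The orbit map $C\to\mathbb R^d$ is a fiber bundle over a contractible base. Each stabilizer $C_x$ is therefore connected and homotopy equivalent to $C_0$.

A maximal compact subgroup of $C_x$ lies in $C_0$ and is homotopy equivalent to it. Homotopy equivalent closed manifolds have equal dimension, so this subgroup is $C_0$. Hence $C_0$ fixes every point, and its Lie algebra is zero. Thus $\mathfrak k$ is abelian.

By $(*)$, $\mathfrak k\cap\mathfrak g^{(1)}=0$. It follows that $\dim\mathfrak k=d$ and $\mathfrak h=0$, so $H$ is finite.

**Step 5: Counting dimensions.** Since $\mathfrak k$ is abelian, each simple factor $\mathfrak k_i\oplus\mathfrak m_i$ of $\mathfrak g$ is noncompact. In such a factor, $\mathfrak k_i$ acts irreducibly on $\mathfrak m_i$ and $\mathfrak k_i=[\mathfrak m_i,\mathfrak m_i]$. Commutativity gives $\dim\mathfrak m_i\le2$, and hence $\dim\mathfrak k_i\le1$. Every factor is therefore $\mathfrak{sl}_2(\mathbb R)$, and $n=3d\le d^2+d$.

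Finally, the matrices commuting with $H$ form a division algebra acting on $\mathbb R^d$, so they have dimension at most $d$. As $H$ is finite, the affine group has at least $(d+d^2)-d=d^2$ symmetry-breaking directions. For $d\ge3$ we conclude that $\dim\mathfrak g^\perp\le3d\le d^2$, which proves the remaining comparison. ∎
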